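# CONJUGATES OF CONVEX INTEGRALS ON ORLICZ–SOBOLEV SPACES OF ARBITRARY GROWTH

Claude

*Autonomous unpublished manuscript*

This paper determines the conjugate and the biconjugate of the integral of a nonnegative normal convex integrand on Sobolev spaces of any order, for functions vanishing outside a fixed ball. The derivatives may lie in any rearrangement-invariant Banach function space, in particular in $L^1$, $L^\infty$ or an arbitrary Orlicz space. They may also lie in any Banach function space whose associate is preserved by the maximal operator. The dual variables are distributions with coefficients in the associate space, and no constraint qualification is assumed. Spectral synthesis for the weak topology of this pairing, and the Brezis–Browder theorem, follow in the same generality. An example shows that the formulas can fail when arbitrary weights are allowed.

Fix positive integers $d,m,n$ and a closed ball $K\subset R^d$. Let $X$ be a Banach function space on $R^d$, by which we mean a Banach ideal of locally integrable functions containing the bounded functions of compact support. Its *associate* $X'$ consists of the functions $\sigma$ such that $g\sigma$ is summable for every $g\in X$.

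Let $D$ be the space of functions $u:R^d\to R^n$ which vanish outside $K$ and satisfy
$$|u|_m=\sum_{|\alpha|\le m}|\partial^\alpha u|\in X .$$
Let $D^*$ be the space of functionals
$$\langle T,u\rangle=\sum_{|\alpha|\le m}\int\langle\sigma_\alpha,\partial^\alpha u\rangle\,dx,\qquad |\sigma_\alpha|\in X'. \tag{1.1}$$
Conjugates and weak closures refer to this pairing. If $X'$ is the Banach dual of $X$, as for $X=L^1$, then $D^*$ is the Banach dual of $D$, and the weak closure of a convex set is its norm closure.

Write $g^\downarrow$ for the decreasing rearrangement of $|g|$, and $M$ for the uncentered Hardy–Littlewood maximal operator. Except in §5, we assume one of the following conditions.

(A) $\int_0^\infty g^\downarrow\sigma^\downarrow\,dt<\infty$ for all compactly supported $g\in X$ and $\sigma\in X'$.

(B) $\int |g|\,M\sigma\,dx<\infty$ for all compactly supported $g\in X$ and $\sigma\in X'$.

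Every rearrangement-invariant space satisfies (A) [3]. Condition (B) holds if $M$ is bounded on $X'$, for instance when $X$ is a weighted $L^p$ space, $1\le p<\infty$, with a Muckenhoupt $A_p$ weight.

We call $L\subset D$ *smoothly decomposable* if it contains every finite sum $\sum\theta_iu_i$ in which $u_i\in L$ and the $\theta_i$ are smooth nonnegative functions with sum $1$ on $K$. Examples are $D$ itself and the test functions on an open subset of $K$. Let $L$ be such a set, and let $f:K\times R^n\to[0,+\infty]$ be a normal convex integrand in the sense of Rockafellar [17]. Put
$$I_f(u)=\int_K f(x,u(x))\,dx,\qquad F(u)=\begin{cases}I_f(u),&u\in L,\\ +\infty,&u\in D\setminus L,\end{cases}\qquad S=\operatorname{dom}F .$$
The set $S$ is again smoothly decomposable. We assume it is not empty. After a translation we may then suppose that $0\in S$.

Rockafellar asked whether the conjugate of a convex integral is again a convex integral. He showed that it is on decomposable spaces, with no growth condition on the spaces being paired. For spaces of differentiable functions he treated finite-valued integrands [17, Theorem 4, Corollary 2]. Infinite values bring in a new effect. For example, the constraint $|u(x)|\le|x|$ on the line bounds $u'(0)$, so the conjugate is finite at a distribution which is not a measure.

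Our main result (Theorem 2) is the exact formula
$$F^*(T)=\min\Big\{\int_K\hat f^*(x,u^*(x))\,dx+\sum_{k<m}\int\delta^*\big(\xi_k(x)\mid\Gamma_{k,\mu_k}(x)\big)\,d\mu_k\Big\}.$$
The minimum is over the ways of representing $T$ on $S$ by a function $u^*$ and by singular measures $\xi_k\mu_k$ acting on $k$-jets. The sets $\Gamma_{k,\mu_k}(x)$ are the closed convex hulls of the jets of members of $S$, and $\delta^*$ denotes a support function. The integrand $\hat f$ is $f$ restricted to the corresponding hull of values. Theorem 3 describes $F^{**}$ by the same sets.

The closest earlier work is as follows.

- Conjugates on continuous functions were found in [18] and [5]. Stability under partitions of unity is taken from [5].
- First-order Sobolev spaces were treated by Brezis [6], Bouchitté [4], and Dal Maso, Defranceschi and Vitali [8]. Truncation is available in that case.
- In higher order, Brezis and Browder [7] identified $\langle T,u\rangle$ with an integral for $1<p<\infty$. Benkirane and Gossez [2] did so in Orlicz spaces under $\Delta_2$ hypotheses.
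- The description of a closure by jets goes back to Whitney [20]; see [13] for Sobolev algebras. For functions vanishing near a closed set it is the synthesis theorem of Hedberg and Wolff [11], [12] when $1<p<\infty$, and of Netrusov [16] when $p=1$. Approximation by multiples of the given function is due to Netrusov; see [1, Chapter 10].

Our chief concern is with spaces in which nonlinear potential theory is unavailable. Under (A), the operator $M$ may be unbounded on both $X$ and $X'$. We therefore use no capacities, and rely instead on a differentiation theorem for singular measures (Theorem 1).

**2. Jets and measures.** Apart from $K$, all balls are open. We write $cB$ for a concentric dilate of $B$, and $g_B$ for the mean of $g$ over $B$. A *dyadic radius* is a number $2^{-i}$, $i\ge0$. Measures are finite, nonnegative and Borel unless called signed. The letter $C$ denotes constants.

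We use the following standard tools: the Poincaré and relative isoperimetric inequalities and the coarea formula [21], Besicovitch's differentiation theorem [14], and the elementary theory of rearrangements [3] and relative interiors [19].

For $v\in D$ and $B=B(x,r)$, let $P$ be the polynomial of degree less than $m$ such that $(\partial^\alpha(v-P))_B=0$ for $|\alpha|<m$. Set $v_\alpha(x,r)=\partial^\alpha P(x)$. With constants $c_{\alpha\beta}$ independent of $v,x,r$, we have
$$v_\alpha(x,r)=(\partial^\alpha v)_B+\sum_{|\alpha|<|\beta|<m}c_{\alpha\beta}\,r^{|\beta|-|\alpha|}(\partial^\beta v)_B. \tag{2.1}$$
Apply this to $v-P$ on $B(x,r/2)$ and use Poincaré's inequality repeatedly. The result is
$$|v_\alpha(x,r)-v_\alpha(x,r/2)|\le Cr^{m-1-|\alpha|}\sum_\psi|\psi-\psi_B|_B\le Cr^{m-|\alpha|}|\nabla^mv|_B, \tag{2.2}$$
where $\psi$ runs over the scalar components of $\nabla^{m-1}v$. Iterating the pointwise form of Poincaré's inequality gives, for $|\alpha|<m$ and almost every $y\in B$,
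$$r^{|\alpha|-m}|\partial^\alpha(v-P)(y)|\le \frac Cr\int_B|y-y'|^{1-d}|\nabla^mv(y')|\,dy'. \tag{2.3}$$

The first lemma adapts the coarea argument of Meyers and Ziemer [15] (see also [9]) to a range of radii which depends on the point.

LEMMA 1. *Let $\mu$ be a measure on $K$, let $1\le j\le m$, and let $r_-(x)\le r_+(x)$ be dyadic radii which are Borel functions on a Borel set $E\subset K$. Let $w\ge0$ be a Borel function. Suppose that $w\ge r^j\mu(B)/|B|$ on $B=B(x,r)$ whenever $x\in E$ and $r\in[r_-(x),r_+(x)]$ is dyadic. Then, for $v\in D$ and $|\alpha|=m-j$,*
$$\int_E|v_\alpha(x,r_-(x))-v_\alpha(x,r_+(x))|\,d\mu\le C\int|\nabla^mv|\,w\,dy ,$$
*where $C$ depends only on $d,m,n$.*

*Proof.* Let $A$ be a set of locally finite perimeter. Let $a(x,r)$ be its relative measure in $B(x,r)$, and put $e=\min(a,1-a)$. For $l\ge1$, let $r_l(x)$ be the largest dyadic radius in $[r_-(x),r_+(x)]$ with $e(x,r)\ge2^{-l}$. Let $E_l$ be the set where such a radius exists, and put
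$$\Phi_A(x)=\sum_l2^{-l}r_l(x)^{j-1}\chi_{E_l}(x).$$

Fix $l$. Going through the radii in decreasing order, select balls $B(x,r_l(x))$, $x\in E_l$, as long as their centers lie in no ball already selected. Every $x\in E_l$ then lies in a selected ball of radius at least $r_l(x)$. No selected ball contains the center of another, so their overlap is bounded in terms of $d$. For a selected ball $B$ of radius $r$, the relative isoperimetric inequality gives $r^{d-1}\le C2^{l(1-1/d)}|\nabla\chi_A|(B)$. Hence
$$r^{j-1}\mu(B)\le C2^{l(1-1/d)}\int_Bw\,d|\nabla\chi_A| .$$
Summing over the balls and then over $l$, we obtain
$$\int_E\Phi_A\,d\mu\le C\int w\,d|\nabla\chi_A|.$$
By the coarea formula, it is now enough to show that
$$|v_\alpha(x,r_-)-v_\alpha(x,r_+)|\le C\sum_\psi\int_{-\infty}^\infty\Phi_{\{\psi>t\}}(x)\,dt. \tag{2.4}$$

Suppose $j\ge2$. Summing geometric series gives $\sum_r r^{j-1}e(x,r)\le4\Phi_A(x)$, where $r$ runs over the given range. Also $|\psi-\psi_B|_B$ is at most twice the integral in $t$ of the numbers $e(x,r)$ belonging to the sets $\{\psi>t\}$. Thus (2.4) follows from (2.2).

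Suppose $j=1$. Then $v_\alpha(x,r)$ is the mean of $\partial^\alpha v$, so it suffices to prove
$$|a(x,r_-)-a(x,r_+)|\le C\max_re(x,r)\le 2C\,\Phi_A(x).$$
This is clear if the maximum is at least $2^{-d-1}$. Otherwise all the $a(x,r)$ lie on the same side of $1/2$, because halving the radius multiplies $a$ and $1-a$ by at most $2^d$. The inequality then holds with $C=1$. ∎

For $j\ge1$ define
$$M_j\mu(y)=\sup\{r^j\mu(B)/|B| : B\ni y \text{ has radius } r\le1\}.$$
For $0\le k<m$, call a measure $\mu$ on $K$ a *$k$-measure* if $M_{m-k}\mu\in X'$. Lebesgue measure on $K$ is always one. When $X=L^1$, the condition says that $\mu(B(x,r))\le Cr^{d-m+k}$ for $r\le 1$. When $X=L^\infty$, it holds for every measure. When $X=L^p$, $1<p<\infty$, it says that $\mu$ has finite $(m-k,p)$-energy [1, §3.6].

LEMMA 2. *If $\mu$ is a $k$-measure and $v\in D$, then the jet*
$$j^kv(x)=\lim_{i\to\infty}\big(v_\alpha(x,2^{-i})\big)_{|\alpha|\le k}$$
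*exists $\mu$-almost everywhere, and $\int|j^kv|\,d\mu\le C\int|v|_m\,M_{m-k}\mu\,dy$.*

*Proof.* Let $|\alpha|\le k$. Define $w_\rho$ like $M_{m-|\alpha|}\mu$, but with radii at most $\rho$. Apply Lemma 1 with $r_\pm$ chosen to maximize the difference over finitely many dyadic radii. Monotone convergence then gives
$$\int\sup_{r,r'\le\rho}|v_\alpha(x,r)-v_\alpha(x,r')|\,d\mu\le C\int|\nabla^mv|\,w_\rho\,dy .$$
We have $w_\rho\le M_{m-k}\mu$ and $w_\rho\le\rho M\mu$. By dominated convergence the right side tends to $0$ with $\rho$, so the limit exists. For the estimate take $\rho=1$, and note that by (2.1)
$$\int|v_\alpha(x,1)|\,d\mu\le C\int|v|_m(y)\,\mu(B(y,1))\,dy. \qquad ∎$$

By (2.1), $j^kv$ is the classical jet when $v\in C^{m-1}$. For any $v\in D$ it agrees Lebesgue-almost everywhere with the weak derivatives.

Given a $k$-measure $\mu$, choose $v_i\in S$ whose $k$-jets are dense in $j^kS\subset L^1(\mu)$. Let $\Gamma_{k,\mu}(x)$ be the closed convex hull of the points $j^kv_i(x)$. Each $u\in S$ satisfies $j^ku(x)\in\Gamma_{k,\mu}(x)$ $\mu$-almost everywhere. Hence, up to a null set, $\Gamma_{k,\mu}$ does not depend on the sequence.

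We write $\Gamma(x)$ when $k=0$ and $\mu$ is Lebesgue measure on $K$. Define $\hat f(x,y)=f(x,y)$ for $y\in\Gamma(x)$, and $\hat f(x,y)=+\infty$ otherwise.

**3. A differentiation theorem.** Let $K'$ be the $4$-neighborhood of $K$. Throughout this section, fix $\sigma\in X'$ with $\sigma\ge1$ on $K'$ and $\sigma=0$ elsewhere. For $g$ vanishing outside $K'$, put
$$\|g\|_\sigma=\int_0^\infty g^\downarrow\sigma^\downarrow\,dt\quad\text{in case (A)},\qquad \|g\|_\sigma=\int|g|\,M\sigma\,dx\quad\text{in case (B)}.$$
This norm dominates $\int|g|\sigma$. If $g\in X$, it is finite, and $\|g\chi_G\|_\sigma\to0$ as $|G|\to0$. It follows that such $g$ can be approximated by bounded functions, and then by a countable family of step functions. Consequently $D$ is separable for the norm $\|v\|_{m,\sigma}=\|\,|v|_m\|_\sigma$.

Call $\mu$ a *$(k,\sigma)$-measure* if $\int |g|\,M_{m-k}\mu\le C\|g\|_\sigma$ for some $C$ and all $g$ vanishing outside $K'$. Such a measure is a $k$-measure. It is also an $(l,\sigma)$-measure for $l\le k$.

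Let $\lambda$ be a measure on $K$ which is singular with respect to Lebesgue measure. Consider countable unions of Borel sets $G$ for which $\lambda|_G$ is a $(k,\sigma)$-measure. Choose such a union $A_k$ of greatest $\lambda$-measure, and arrange that $A_0\supset\dots\supset A_{m-1}$. The *order function* of $\lambda$ is
$$\kappa(x)=\max\{k:x\in A_k\},$$
with $\kappa=-1$ off $A_0$. It has two properties.

(a) If $\lambda|_G$ is a $(k,\sigma)$-measure, then $\kappa\ge k$ $\lambda$-almost everywhere on $G$.

(b) For $k\ge0$, the restriction of $\lambda$ to $\{\kappa=k\}$ has the same null sets as some $(k,\sigma)$-measure.

For (b), add the countably many pieces with sufficiently small positive weights. We agree that $j^{-1}v=0$. By Lemma 2, $j^{\kappa(x)}v(x)$ then exists $\lambda$-almost everywhere for each $v\in D$.

The next two lemmas contain the remaining uses of (A) and (B).

LEMMA 3. *Let $0\le g\in X$ vanish outside $K'$. There is a summable $h\ge0$ such that*

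(i) $g\sigma\le h$ *almost everywhere;*

(ii) $g_{B'}\,\sigma_B\le h_{B'}+h_B$ *for balls $B'\subset B$;*

(iii) $r^{-1}\iint_{G\times G}|y-y'|^{1-d}g(y')\sigma(y)\,dy\,dy'\le C\int_Gh$ *for measurable $G\subset B(x,r)$.*

*Proof.* In case (B) take $h=gM\sigma$. Then (i) and (ii) are immediate, and (iii) follows by integrating first in $y$ over dyadic annuli.

In case (A), let $\Sigma$ be the set of $(s,t)\in(0,\infty)^2$ with $|\{g>s\}|\le|\{\sigma>t\}|$. Let $N_1(a)$ be the area of the part of $\Sigma$ where $s<a$. Let $N_2(b)$ be the area of the part of its complement where $t<b$. Then $ab\le N_1(a)+N_2(b)$. The function $h=N_1(g)+N_2(\sigma)$ satisfies
$$\int h=\iint\min\{|\{g>s\}|,|\{\sigma>t\}|\}\,ds\,dt=\|g\|_\sigma .$$
Property (i) is clear, and (ii) and (iii) follow from $g(y')\sigma(y)\le h(y')+h(y)$. ∎

LEMMA 4. *Let $\mu$ be a measure on $K$ and let $j\ge1$. Let $\mathcal B$ be a family of balls with centers in $K$ and dyadic radii $r$, each satisfying*
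$$\mu(8B)\le8^d\mu(B),\qquad r^j\mu(B)\le\int_{2B}\sigma .$$
*Put $w=\sup_{B\in\mathcal B}\chi_B\,r^j\mu(B)/|B|$. Then $\int |g|w\le C\|g\|_\sigma$, where $C$ depends only on $d$.*

*Proof.* In case (B), simply note that $w\le2^dM\sigma$.

In case (A), fix $t>0$ and consider the balls of $\mathcal B$ with $r^j\mu(B)>t|B|$. Select balls $B_i$ of radii $r_i$ among them, in order of decreasing radius, to form a maximal family with disjoint doubles. Every ball under consideration lies in some $5B_i$ and has radius at most $r_i$. Thus on $\{w>t\}$,
$$w(y)\le C\sum_i\sum_{r\le r_i}r^{j-d}\mu\big(5B_i\cap B(y,2r)\big),$$
with $r$ dyadic. Integrating, and using $j\ge1$, we get
$$\int_{\{w>t\}}w\le C\sum_ir_i^j\mu(5B_i)\le C\sum_i\int_{2B_i}\sigma .$$
The mean of $\sigma$ over $2B_i$ exceeds $2^{-d}t$. With $c=2^{-d-1}$, it follows that
$$\int(w-t)^+\le C\int(\sigma-ct)^+ .$$
By a limit this also holds for $t=0$. Taking $ct=\sigma^\downarrow(s)$ yields
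$$\int_0^sw^\downarrow\le st+\int(w-t)^+\le C\int_0^s\sigma^\downarrow\qquad(s>0).$$
The Hardy–Littlewood inequality and Hardy's lemma complete the proof. ∎

For $z\in D$ define
$$\mathcal E(z;x,r)=\sum_{|\alpha|\le m}r^{|\alpha|-m}\int_{B(x,2r)}\sigma\,|\partial^\alpha z|,\qquad p(z;x,r)=\sum_{|\alpha|<m}r^{|\alpha|-m}|z_\alpha(x,r)| .$$
The first quantity bounds the cost of cutting $z$ off at distance $r$ from $x$. By (2.3), with $B=B(x,2r)$,
$$\mathcal E(z;x,r)\le C\Big\{p(z;x,2r)\int_B\sigma+\int_B\sigma|\nabla^mz|+\frac1r\iint_{B\times B}\frac{\sigma(y)\,|\nabla^mz(y')|}{|y-y'|^{d-1}}\,dy\,dy'\Big\}. \tag{3.1}$$

THEOREM 1. *Assume (A) or (B). Let $\lambda$ be a singular measure on $K$ with order function $\kappa$. Let $U\subset D$ be finite, and let $b\ge0$ be summable. Then, for $\lambda$-almost every $x$, every $z\in\operatorname{span}U$ with $j^{\kappa(x)}z(x)=0$ satisfies*
$$\liminf_{r\to0}\ \frac{\mathcal E(z;x,r)+\int_{B(x,2r)}b}{\lambda(B(x,r))}=0,$$
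*where $r$ runs through the dyadic radii.*

*Proof.* All radii in this proof are dyadic. Put $g=\sum_{v\in U}|\nabla^mv|$. Take $h$ from Lemma 3 and add $b$ to it. For a fixed $x$, let $\lambda_r,g_r,h_r,\sigma_r$ denote mean densities over $B(x,r)$.

Since $\lambda$ is singular, it is carried by a Borel set $E_0$ of Lebesgue measure zero on which
$$\lambda_r\to\infty,\qquad h_r=o(\lambda_r).$$
Call $R\le1/8$ a *record* at $x$ if $\lambda_R\ge\lambda_\rho$ for $R\le\rho\le1$. At a record,
$$\lambda(B(x,8R))\le8^d\lambda(B(x,R)).$$
Let $R(r)$ be the smallest record not less than $r$, if there is one. Then $\lambda_\rho\le\lambda_{R(r)}$ for $r\le\rho\le1$. On $E_0$ there are arbitrarily small records, so $R(r)\to0$ as $r\to0$.

Suppose the conclusion fails at $x\in E_0$ for some $z$. We may take $z=\sum c_vv$ with $|c_v|\le1$. Write $p(r)=p(z;x,r)$. In Steps 1 and 2, constants may depend on $x$ and $z$.

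*Step 1. We have $g_r=o(p(r))$.* For small $R$, the failure of the conclusion, (3.1) and Lemma 3 give
$$\lambda_R\le C\big(p(2R)\sigma_{2R}+h_{2R}\big).$$
Moreover $p(2R)\le p(R)+Cg_{2R}$ by (2.2), and $g_{2R}\sigma_{2R}\le2h_{2R}$. At records $h_{2R}=o(\lambda_R)$. Hence
$$\lambda_R\le Cp(R)\,\sigma_{2R}\qquad\text{for all small records }R. \tag{3.2}$$

Now let $R=R(r)$. Uniformly for $r\le\rho\le R$,
$$g_\rho\sigma_{2R}\le h_\rho+h_{2R}=o(\lambda_R),$$
so $g_\rho=o(p(R))$ by (3.2). Summing (2.2) over these radii gives
$$R^{|\alpha|-m}|z_\alpha(x,r)-z_\alpha(x,R)|=o(p(R)),\qquad|\alpha|<m. \tag{3.3}$$
Therefore $p(r)\ge p(R)/2>0$ for small $r$, and $g_r=o(p(r))$.

*Step 2. One order of derivative eventually dominates.* We use Poincaré's argument for perturbed linear recurrences. For $k<m$ put
$$q_k(r)=r^k\sum_{|\alpha|=k}|z_\alpha(x,r)|,\qquad q(r)=\max_kq_k(r).$$
Then $q\le r^mp\le mq$. By (2.2) and Step 1,
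$$q_k(r/2)=2^{-k}q_k(r)+o(q(r)).$$
Suppose $r$ is small and $q_k(r)=q(r)$. This relation shows that $q_l(r/2)<q_k(r/2)$ for every $l>k$. So the least maximizing index cannot increase as $r$ decreases, and it is eventually a constant $k$.

Put $j=m-k$ and $s(r)=\sum_{|\alpha|=k}|z_\alpha(x,r)|$. From the last relation and (3.3), $s(r)$ is positive for small $r$ and
$$s(r/2)/s(r)\to1,\qquad s(R(r))/s(r)\to1. \tag{3.4}$$
By (3.2) there is a constant $a$ such that
$$R^j\lambda(B(x,R))\le a\,s(R)\int_{B(x,2R)}\sigma\qquad\text{for all small records }R. \tag{3.5}$$

*Step 3. Outside a fixed null set, either $s(r)\to0$ or $s$ is unbounded.* For positive integers $l$, let $G_{j,l}$ be the Borel set of points $y\in E_0$ at which every record satisfies
$$R^j\lambda(B(y,R))\le l\int_{B(y,2R)}\sigma .$$
Let $w$ be the function of Lemma 4 for the measure $\lambda/l$ and all these record balls.

A ball of radius $\rho\le1/32$ which meets $G_{j,l}$ at $y$ lies in $B(y,r)$, where $2\rho\le r<4\rho$. At $y$, either $R(r)$ exists and $r^j\lambda_r\le R(r)^j\lambda_{R(r)}$, or else $\lambda_r\le C\lambda(K)$. Hence
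$$M_j(\lambda|_{G_{j,l}})\le C\big(lw+\lambda(K)\chi_{K'}\big).$$
By Lemma 4, $\lambda|_{G_{j,l}}$ is an $(m-j,\sigma)$-measure. By property (a), after discarding one null set we have $\kappa\ge m-j$ on $G_{j,l}$ for all $j$ and $l$.

If $s$ is bounded, (3.5) places $x$ in some $G_{j,l}$. Then $\kappa(x)\ge k$, and the hypothesis $j^{\kappa(x)}z(x)=0$ gives $s(r)\to0$.

*Step 4. Both remaining possibilities occur only on a null set.* For $t>0$, let $H_{j,l}(t,\rho)$ be the set of $y\in E_0$ for which there exist $r_-\le r_+$ with the following two properties. First,
$$\sum_{v\in U}\sum_{|\alpha|=m-j}|v_\alpha(y,r_-)-v_\alpha(y,r_+)|\ge t .$$
Second, for every $r\in[r_-,r_+]$ the record $R=R(r)$ at $y$ exists and satisfies
$$R\le\rho,\qquad R^j\lambda(B(y,R))\le lt\int_{B(y,2R)}\sigma .$$
This set is Borel and does not involve $z$. The radii $r_\pm$ can be chosen to be Borel functions.

Fix an integer $l\ge4a$, and let $\rho$ be arbitrary.

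- Suppose $s(r)\to0$. For small $t$, let $r_+$ be the smallest radius with $s\ge2t$, and take $r_-<r_+$ with $s(r_-)\le t$. Note that $r_+\to0$ as $t\to0$.
- Suppose $s$ is unbounded. Fix a small $r_+$. For $t\ge s(r_+)$, let $r_-$ be the largest radius below $r_+$ with $s\ge2t$.

In either case, (3.4) gives $s(r)\le3t$ and $s(R(r))\le4t$ throughout $[r_-,r_+]$. By (3.5), $x\in H_{j,l}(t,\rho)$. Thus $x$ belongs to one of the countably many Borel sets
$$H^\pm_{j,l}=\bigcap_\rho\ \liminf_{i\to\infty}H_{j,l}(2^{\pm i},\rho).$$

Let $E$ be a compact subset of $E_0$, and let $E^\rho$ be its $\rho$-neighborhood. Let $w$ be the function of Lemma 4 for the measure $\lambda/(lt)$ and the record balls attached above to the points of $E\cap H_{j,l}(t,\rho)$. It vanishes outside $E^\rho$. Since $r^j\lambda_r\le R(r)^j\lambda_{R(r)}$, the function $ltw$ is admissible in Lemma 1. Hence
$$t\,\lambda\big(E\cap H_{j,l}(t,\rho)\big)\le Clt\int gw\le Clt\,\|g\chi_{E^\rho}\|_\sigma ,$$
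with $C$ independent of $t$ and $\rho$. The factor $t$ cancels, and Fatou's lemma gives
$$\lambda(E\cap H_{j,l}^\pm)\le Cl\,\|g\chi_{E^\rho}\|_\sigma .$$
As $\rho\to0$ we have $|E^\rho|\to0$, so the right side tends to $0$. By inner regularity $\lambda(H^\pm_{j,l})=0$. ∎

For Lebesgue measure only the value of $z$ need vanish, provided we allow a correction by smooth coefficients.

LEMMA 5. *Let $U\subset D$ be finite. For Lebesgue-almost every $x$, and every $z\in\operatorname{span}U$ with $z(x)=0$, there are smooth functions $\gamma_v$ with $\gamma_v(x)=0$ such that $z'=z-\sum_{v\in U}\gamma_vv$ satisfies $\mathcal E(z';x,r)=o(r^d)$.*

*Proof.* We use the Calderón–Zygmund differentiability theorem [21, Theorem 3.4.2]. For almost every $x$, each $v\in U$ has a polynomial $\tilde v$ of degree at most $m$ such that $\tilde v(x)=v(x)$ and
$$|\partial^\alpha(v-\tilde v)|_{B(x,r)}=o(r^{m-|\alpha|}),\qquad|\alpha|\le m .$$
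For almost every $x$ there is also a matrix function $e$, with columns taken from $U$, and a set $G\ni x$ of density one at $x$, such that for $y\in G$ the columns of $e(y)$ are a basis of $\operatorname{span}\{v(y):v\in U\}$. We allow $e$ to have no columns.

On $G$ we have $z=e(e^Te)^{-1}e^Tz$. Near $x$ put $\gamma=(\tilde e^T\tilde e)^{-1}\tilde e^T\tilde z$, and extend $\gamma$ smoothly. Then $\gamma(x)=0$. By Chebyshev's inequality, $\tilde z-\tilde e\gamma$ is $o(r^m)$ on subsets of $B(x,r)$ whose relative measure tends to $1$. Being smooth, it has zero Taylor polynomial of degree $m$. So $z'=z-e\gamma$ satisfies
$$|\partial^\alpha z'|_{B(x,r)}=o(r^{m-|\alpha|}),\qquad|\alpha|\le m .$$
In particular $p(z';x,2r)\to0$.

Put $g=\sum_{v\in U}|v|_m$, so that $|\nabla^mz'|\le Cg$, and take $h$ from Lemma 3. Choose an integer $l>g(x)+\sigma(x)$, and let $G_l=\{g+\sigma>l\}$. Split the last two integrals in (3.1) according to whether the variables lie in $G_l$. With $B=B(x,2r)$, this gives
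$$\mathcal E(z';x,r)\le C\Big\{p(z';x,2r)\int_B\sigma+l\int_B|\nabla^mz'|+\int_{B\cap G_l}(l\sigma+h)\Big\}.$$
We may assume that $x$ is a Lebesgue point of $\sigma$ and of all the functions $(l\sigma+h)\chi_{G_l}$. Each term is then $o(r^d)$. ∎

**4. Conjugate and biconjugate functionals.** A *representation* of $T\in D^*$ consists of a measurable function $u^*:K\to R^n$, singular $k$-measures $\mu_k$, and Borel functions $\xi_k$ with values in the space of $k$-jets, $0\le k<m$, such that
$$\langle T,u\rangle=\int_K\langle u,u^*\rangle\,dx+\sum_{k<m}\int\langle j^ku,\xi_k\rangle\,d\mu_k\qquad\text{for all }u\in S .$$
These integrals must converge absolutely. The functions $u^*$ and $\xi_k$ themselves need not be summable.

The proofs of the next two theorems start from the same construction. Given $T$ as in (1.1), apply §3 with $\sigma=\chi_{K'}(1+\sum|\sigma_\alpha|)$. Choose a sequence $v_i\in S$ which is dense in $S$ for $\|\cdot\|_{m,\sigma}$ and closed under rational convex combinations. By Lemma 2, it generates $\Gamma_{k,\mu}$ for every $(k,\sigma)$-measure $\mu$.

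For almost every $x$ the points $v_i(x)$ are dense in $\Gamma(x)$ and lie in $\operatorname{dom}f(x,\cdot)$. The conjugate of a lower semicontinuous proper convex function on $R^n$ can be computed on any dense subset of its effective domain [17, proof of Lemma 3]. Hence
$$\hat f^*(x,y^*)=\sup_i\{\langle v_i(x),y^*\rangle-f(x,v_i(x))\}. \tag{4.1}$$

Finally, let $\lambda$ be a singular measure on $K$, carried by a Borel Lebesgue-null set $Z$. We put $\mu=dx|_K+\lambda$ and
$$Jv(x)=v(x)\quad(x\notin Z),\qquad Jv(x)=j^{\kappa(x)}v(x)\quad(x\in Z).$$
By Lemma 2 and property (b), $J$ is continuous from $(D,\|\cdot\|_{m,\sigma})$ into $L^1$ of a measure equivalent to $\mu$.

THEOREM 2. *Assume (A) or (B). Let $L$ be smoothly decomposable, let $f\ge0$ be a normal convex integrand, and suppose $0\in S$. Then, for every $T\in D^*$,*
$$F^*(T)=\min\Big\{\int_K\hat f^*(x,u^*(x))\,dx+\sum_{k<m}\int\delta^*\big(\xi_k(x)\mid\Gamma_{k,\mu_k}(x)\big)\,d\mu_k\Big\}.$$
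*The minimum is over all representations of $T$, and it is $+\infty$ if there are none.*

*Proof.* The integrals are well defined, because $\hat f^*\ge-f(\cdot,0)$ and $\delta^*\ge0$. By Fenchel's inequality, the value of any representation is at least $F^*(T)$. Suppose now that $F^*(T)<\infty$.

*Step 1. Products with $T$ are measures.* Let $u\in S$ and let $0\le\phi\le1$ be smooth. Then $\phi u\in S$ and
$$\langle T,\phi u\rangle\le F^*(T)+F(u)+F(0).$$
Replacing $\phi$ by $1-\phi$ gives a lower bound. So there is a signed measure $\tau_u$ on $K$ such that $\langle T,\phi u\rangle=\int\phi\,d\tau_u$ for all smooth $\phi$.

*Step 2. Their densities depend only on jets.* Suppose $u_1,\dots,u_N\in S$ and $\tau_{u_i}=\rho_i\mu$, where $\mu=dx|_K+\lambda$. We claim that, for $\mu$-almost every $x$ and all $c\in R^N$,
$$\sum c_iJu_i(x)=0\quad\text{implies}\quad\sum c_i\rho_i(x)=0. \tag{4.2}$$
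Use Theorem 1 on $Z$ and Lemma 5 off $Z$. They provide smooth functions $\gamma_i$ with $\gamma_i(x)=0$ such that $z'=\sum(c_i-\gamma_i)u_i$ satisfies
$$\liminf_{r\to0}\ \mathcal E(z';x,r)/\mu(B(x,r))=0 .$$

Let $\phi$ be smooth, radial and nonincreasing, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Put $\phi_r(y)=\phi((y-x)/r)$. Then
$$|\langle T,\phi_rz'\rangle|\le C\mathcal E(z';x,r),\qquad\int\phi_r\,d\mu\ge\mu(B(x,r)).$$
The function $\phi_r$ is an average of characteristic functions of balls centered at $x$. So at a $\mu$-Lebesgue point of the $\rho_i$,
$$\frac{\langle T,\phi_rz'\rangle}{\int\phi_r\,d\mu}=\frac{\int\phi_r\sum(c_i-\gamma_i)\rho_i\,d\mu}{\int\phi_r\,d\mu}\longrightarrow\sum c_i\rho_i(x).$$
This proves (4.2).

*Step 3. Construction of a representation.* Choose $\lambda$ so that $\tau_{v_i}=\rho_i\mu$ for the whole sequence $v_i$. By (4.2) there is a Borel function $\xi$ such that
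$$\rho_i=\langle Jv_i,\xi\rangle\quad\mu\text{-almost everywhere, for all }i .$$
To obtain it, select at each $x$ the first basis occurring among the $Jv_i(x)$, and solve the resulting linear system in its span.

Let $u\in S$ be arbitrary. Write $\tau_u=\rho\,(\mu+\lambda')$ with $\lambda'\perp\mu$. The order function of $\lambda+\lambda'$ agrees with $\kappa$ $\lambda$-almost everywhere. Extend $J$ accordingly, and take $\rho_i=0$ $\lambda'$-almost everywhere.

By density of the $v_i$ and continuity of $J$, the jet $Ju(x)$ lies in the finite-dimensional span of the $Jv_i(x)$ for $(\mu+\lambda')$-almost every $x$. Apply (4.2) to $u,v_1,\dots,v_N$ for every $N$. It shows that $\rho=0$ $\lambda'$-almost everywhere and $\rho=\langle Ju,\xi\rangle$ $\mu$-almost everywhere. Therefore
$$\langle T,u\rangle=\tau_u(K)=\int\langle Ju,\xi\rangle\,d\mu ,$$
with absolute convergence.

Put $u^*=\xi$ off $Z$. Take $\mu_k$ from property (b), and define $\xi_k$ by $\xi_k\mu_k=\xi\lambda$ on $Z\cap\{\kappa=k\}$. This is a representation of $T$.

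*Step 4. Its value.* Put $f_i=f(\cdot,v_i)$ off $Z$ and $f_i=0$ on $Z$. By (4.1) and the homogeneity of support functions, the value of the representation is
$$\int\sup_i(\rho_i-f_i)\,d\mu .$$
For any smooth partition of unity $\theta_1,\dots,\theta_N$ on $K$, the function $v=\sum\theta_iv_i$ lies in $S$, and
$$\int\sum\theta_i(\rho_i-f_i)\,d\mu\le\langle T,v\rangle-F(v)\le F^*(T).$$
Smooth partitions approximate every finite Borel partition in $\mu$-measure. Hence $\int\max_{i\le N}(\rho_i-f_i)\,d\mu\le F^*(T)$. Monotone convergence finishes the proof. ∎

COROLLARY. *Under the hypotheses of Theorem 2, let $u\in S$ and $T\in D^*$. Then $T\in\partial F(u)$ if and only if $T$ has a representation such that $u^*(x)\in\partial\hat f(x,u(x))$ almost everywhere and, for each $k$, $\xi_k(x)$ is normal to $\Gamma_{k,\mu_k}(x)$ at $j^ku(x)$ $\mu_k$-almost everywhere.*

*Proof.* By Theorem 2, $F(u)+F^*(T)=\langle T,u\rangle$ exactly when, for some representation, all the pointwise Fenchel inequalities are equalities almost everywhere. ∎

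Suppose $X'$ is the dual of $X$, and $G$ is a finite continuous convex functional on $D$. The corollary and the sum rule then give a necessary and sufficient multiplier rule for minimizing $G+F$, whatever the constraints. With $X=L^1$, this applies to convex variational integrals $G$ of linear growth and any order.

THEOREM 3. *Under the hypotheses of Theorem 2, a function $u\in D$ belongs to the weak closure $\bar S$ of $S$ if and only if*
$$j^ku(x)\in\Gamma_{k,\mu}(x)\quad\mu\text{-almost everywhere, for every }k<m\text{ and every $k$-measure }\mu. \tag{4.3}$$
*Moreover $F^{**}=I_f$ on $\bar S$, and $F^{**}=+\infty$ elsewhere.*

*Proof.* Let $0\le w\in X'$. Every linear functional which is continuous for the seminorm $\int|v|_mw$ lies in $D^*$. So $\bar S$ is contained in the closure of $S$ for this seminorm. Taking $w=M_{m-k}\mu$ and using Lemma 2, we see that (4.3) is necessary.

The functional $I_f$ is convex and lower semicontinuous in $L^1(K)$, so $F^{**}\ge I_f$. Also $F^{**}=+\infty$ off $\bar S$. It remains to show that (4.3) implies $F^{**}(u)\le I_f(u)$. Applied to the indicator of $S$, this also gives the sufficiency of (4.3).

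Suppose, to the contrary, that $u$ satisfies (4.3) and that $\langle T,u\rangle-I_f(u)>F^*(T)$ for some $T\in D^*$. Take $\sigma$ and $v_i$ as above.

*Step 1. Passage to relative interiors.* Choose $c_i>0$ with sum $1$ such that
$$\sum c_i\big(\|\,|v_i|_m\|_X+\|v_i\|_{m,\sigma}+F(v_i)\big)<\infty .$$
Then $\bar v=\sum c_iv_i$ lies in $D$, and $I_f(\bar v)<\infty$. Put $u'=(1-t)u+t\bar v$ and $b=f(\cdot,u')+t$ on $K$. For small $t>0$ there is an $\varepsilon>0$ such that
$$\langle T,u'-v\rangle+\int_K\big(f(x,v)-b\big)\,dx\ge\varepsilon\qquad\text{for all }v\in S. \tag{4.4}$$
Write $b_v=(f(\cdot,v)-b)^+$, extended by $0$ off $K$.

Whatever the singular measure $\lambda$, we have $J\bar v(x)=\sum c_iJv_i(x)$ for $(dx|_K+\lambda)$-almost every $x$. This point lies in the relative interior of the convex hull of the $Jv_i(x)$, since any supporting hyperplane through it must contain every $Jv_i(x)$. By (4.3), $Ju(x)$ lies in the closure of that hull. So $Ju'(x)$ lies in its relative interior, and is in particular a finite convex combination of the $Jv_i(x)$.

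*Step 2. Construction of a measure.* For each half-open dyadic cube $Q$ which meets $K$ and has side $\ell\le1$, put
$$\omega(Q)=\inf_{v\in S}\int_{\frac32Q}\Big(\sigma\sum_{|\alpha|\le m}\ell^{|\alpha|-m}|\partial^\alpha(u'-v)|+b_v\Big)\,dy .$$

Let $Q_1,\dots,Q_N$ be disjoint cubes of this kind which cover $K$, listed by decreasing side $\ell_i$. We use the partition of unity of Harvey and Polking [10]. Let $0\le\phi_i\le1$ be rescaled copies of one smooth function, equal to $1$ on $Q_i$ and supported in $\frac32Q_i$. Put
$$\theta_i=\phi_i\prod_{l<i}(1-\phi_l).$$
Then $\sum\theta_i=1$ on $K$. Only boundedly many supports of each size contain a given point, so summing geometric series gives $|\partial^\beta\theta_i|\le C\ell_i^{-|\beta|}$. Insert $v=\sum\theta_iu_i$, with arbitrary $u_i\in S$, into (4.4). We obtain
$$\sum_i\omega(Q_i)\ge\varepsilon',$$
where $\varepsilon'>0$ does not depend on the cover.

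We now follow Frostman's construction. Fix a last generation of cubes and put $\omega'=\omega$ on it. On each earlier cube, let $\omega'$ be the smaller of $\omega$ and the sum of $\omega'$ over the children meeting $K$. The sum of $\omega'$ over the unit cubes is at least $\varepsilon'$. Distribute mass $\varepsilon'$ downward in proportion to $\omega'$, and place the final masses at points of $K$ in their cubes. Each cube up to the last generation receives at most $\omega(Q)$.

Let the last generation tend to infinity, and take a weak limit $\nu$. It is a measure on $K$ of mass $\varepsilon'$. Cover a ball $B(x,r)$ by boundedly many dyadic cubes whose side is a small fixed fraction of $r$. Since the ball is open, we obtain
$$\nu(B(x,r))\le C\Big(\mathcal E(u'-v;x,r)+\int_{B(x,2r)}b_v\Big) \tag{4.5}$$
for all $x\in K$, all dyadic $r$ and all $v\in S$.

*Step 3. The measure vanishes.* Let $\lambda$ be the singular part of $\nu$. By Step 1, for $\lambda$-almost every $x$ there is a convex combination $v$ of some $v_1,\dots,v_N$ with $J(u'-v)(x)=0$. Also $b_v\le\sum_{i\le N}b_{v_i}$. Apply Theorem 1, for each $N$, to this sum and to the family $\{u'-v_i:i\le N\}$. Its conclusion contradicts (4.5). Hence $\lambda=0$.

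For Lebesgue-almost every $x\in K$, the point $u'(x)$ lies in the relative interior of $\Gamma(x)$. There $f(x,\cdot)$ is relatively continuous, and the $v_i(x)$ are dense. So there is a finite convex combination
$$u'(x)=\sum_{i\in I}a_iv_i(x),\qquad a_i>0,\quad b_{v_i}(x)=0 .$$
Lemma 5, applied to $\{u'-v_i:i\in I\}$, gives smooth functions $\pi_i$ with $\pi_i(x)=a_i$ and
$$\mathcal E\Big(\sum_{i\in I}\pi_i(u'-v_i);x,r\Big)=o(r^d).$$
After modifying them away from $x$, we may take the $\pi_i$ positive. Then $v=\sum\pi_iv_i/\sum\pi_i$ lies in $S$, and $\mathcal E(u'-v;x,r)=o(r^d)$.

We may assume that $x$ is a Lebesgue point of every $b_{v_i}$. Since $b_v\le\sum_{i\in I}b_{v_i}$, we also have $\int_{B(x,2r)}b_v=o(r^d)$. By (4.5), the density of $\nu$ vanishes almost everywhere. Thus $\nu=0$, which is a contradiction. ∎

In particular, every weakly closed subspace of $D$ which is stable under multiplication by smooth functions is determined by its jets. The following case is spectral synthesis.

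COROLLARY 1. *Assume (A) or (B). Let $A\subset R^d$ be closed and let $u\in D$. Then $u$ lies in the weak closure of*
$$\{\phi u:\ \phi\text{ smooth},\ 0\le\phi\le1,\ \phi=0\text{ near }A\}$$
*if and only if $j^ku=0$ $\mu$-almost everywhere on $A$, for every $k<m$ and every $k$-measure $\mu$.*

*Proof.* Take this set as $S$. Its jets vanish on $A$. The complement of $A$ is a countable union of open sets, on each of which some member of $S$ equals $u$. So (4.3) reduces to the stated condition. ∎

The Brezis–Browder theorem likewise holds with no growth condition and no regularity of the domain.

COROLLARY 2. *Assume (A) or (B), and let $\Omega\subset K$ be open. Suppose $T\in D^*$ is given on $C_c^\infty(\Omega;R^n)$ by a function $u^*$ which is locally summable in $\Omega$. Let $u$ lie in the weak closure of $C_c^\infty(\Omega;R^n)$, and suppose the negative part of $\langle u,u^*\rangle$ is summable on $\Omega$. Then $\langle u,u^*\rangle$ is summable on $\Omega$, and*
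$$\langle T,u\rangle=\int_\Omega\langle u,u^*\rangle\,dx .$$

*Proof.* Extend $u^*$ by $0$. Take $L=C_c^\infty(\Omega;R^n)$ and $f(x,y)=\langle y,u^*(x)\rangle^-$. By Theorem 3, $(u,I_f(u))$ lies in the weak closure of the epigraph of $F$. Hence there are $u_i\in L$ with
$$\int\sigma|u_i-u|_m\to0,\qquad\limsup I_f(u_i)\le I_f(u).$$
Now $\int\langle u_i,u^*\rangle^+=\langle T,u_i\rangle+I_f(u_i)$. Fatou's lemma, along a subsequence converging almost everywhere, shows that $\langle u,u^*\rangle$ is summable and that its integral is at most $\langle T,u\rangle$. The same argument then applies to $-u$. ∎

REMARK. Take $X=L^\infty$. On smooth functions supported in $K$, any given distribution agrees with a member of $D^*$ once $m$ is large enough. So, when $L$ consists of such functions, Theorem 2 computes $F^*$ at every distribution. This is the setting of the closing remark of [17], now with infinite values allowed.

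**5. A space in which the formulas fail.** On decomposable spaces, Rockafellar's theorem needs no relation between the two spaces beyond summability of the products. Under (A) we have required only the rearrangement-invariant form of that condition. We show that summability alone is not enough here, even on the line.

THEOREM 4. *Let $d=n=1$, $m=2$ and $K=[-1,1]$. There is a locally summable weight $w\ge1$ such that, for $X=L^1(w\,dx)$, the conclusions of Theorems 2 and 3 both fail, each for $f=0$ and a suitable smoothly decomposable $L$.*

*Proof.* Put $t_i=2^{-i}$. Let $\psi$ vanish outside $(0,1)$, be affine on each $[t_{i+1},t_i]$, $i\ge0$, and satisfy $\psi(t_i)=(-1)^it_i^{-1/2}$ for $i\ge1$. Then $\psi$ is summable. Put $w=1+|\psi|$ and $\langle T,u\rangle=-\int\psi u''$. The members of $D$ are of class $C^1$, so their jets exist everywhere.

For $i\ge1$ consider the line $y=(x-t_i)/\psi(t_i)$. Consecutive lines meet above the zero of $\psi$ in $(t_{i+1},t_i)$. Let $z$ be the broken line they form, set equal to $0$ for $x\le0$ and cut off smoothly between $t_1$ and $1$.

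The jumps of $z'$ are $O(t_i^{1/2})$, and they occur at zeros of $\psi$. Round the corners in sufficiently small intervals. Then $\int w|z''|<\infty$, so $z\in D$. Also $z(0)=z'(0)=0$.

For smooth $\phi$, the function $\phi z$ vanishes at every $t_i$, and $\psi'$ is constant between these points. Integration by parts therefore gives
$$-\int_{t_i}^1\psi\,(\phi z)''\,dx=\psi(t_i)\,(\phi z)'(t_i)=\phi(t_i).$$
Letting $i\to\infty$, we find $\langle T,\phi z\rangle=\phi(0)$.

First take $L=\{\phi z:\phi(0)=0\}$. Then $z$ satisfies (4.3), because it is locally in $L$ away from $0$ and $j^1z(0)=0$. But $T$ vanishes on $L$ and $\langle T,z\rangle=1$. So the conclusion of Theorem 3 fails.

Next take $L=\{\phi z:0\le\phi\le1\}$, so that $F^*(T)=1$. Suppose $T$ had a representation of finite value. At $\mu_1$-almost every $x$ with $z(x)\ne0$, the set $\Gamma_{1,\mu_1}(x)$ contains the line $\{z(x)/2\}\times R$. The component of $\xi_1$ acting on derivatives must vanish at those points. Thus
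$$\langle j^1(\phi z),\xi_1\rangle=\phi\,\langle j^1z,\xi_1\rangle\qquad\mu_1\text{-almost everywhere}.$$
The representation then reads $\phi(0)=\int\phi\,d\tau$ for a finite signed measure $\tau$. This measure has no atom at $0$, since $j^1z(0)=0$. That is impossible. ∎
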